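\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\wh}{\widehat}
\newcommand{\vml}{\widehat{v}_{\mathrm{ML}}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Rumor source detection on Cayley graphs can require \\ arbitrarily many fully independent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'acz and Richey showed that, on a regular tree, adaptive diffusion can weakly hide the source of a rumor from two independent snapshots but not from three. What happens for other protocols, on other graphs, and for correlated snapshots? We study these questions for the maximum likelihood adversary and for isotropic protocols, meaning those that respect every automorphism of the graph. For every $k \geq 3$ we construct a Cayley graph, of degree independent of $k$, on which
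(1) $k$ independent snapshots reveal the source with probability at least $0.99$ under every isotropic protocol, but
(2) some isotropic protocol, run so that any $k-1$ messages are independent, keeps the detection probability below $\exp(-t^{\gamma})$ against $t^{\gamma}$ snapshots taken at a large time $t$, where $\gamma=\gamma(k)>0$.
Two independent snapshots can be withstood on every infinite, connected, locally finite vertex-transitive graph, so the thresholds that occur on such graphs are exactly $3,4,5,\ldots$ and $\infty$. We compute the threshold for the standard Cayley graph of every right-angled Artin group. On the regular tree, we show that pairwise mutual information $I$ among three or more snapshots can lower the detection probability to order $e^{-I}$ and no further.
\end{abstract}

\section{Introduction}\label{sec:intro}

An anonymous author who keeps posting on a network gives an observer more and more evidence about where the posts come from. This paper asks how many messages it takes to expose the author, whatever protocol spreads them, and how independent these messages have to be.

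\textbf{Detection and obfuscation.}
Shah and Zaman~\cite{SZ11,SZ16} proved that one snapshot of a susceptible-infected (SI) epidemic on the regular tree $\T_d$, $d \geq 3$, identifies the source with probability bounded away from zero. Wang et al.~\cite{Wang14} showed that further independent snapshots drive this probability to one. In the other direction, Fanti et al.~\cite{Fanti15,Fanti17} introduced \emph{adaptive diffusion}, in which the infected set is a ball around a moving ``virtual source''. On $\T_d$ it can make essentially all infected nodes equally suspect. Related work treats the privacy of gossip on general graphs~\cite{Guerraoui23} and the location of the start of a random walk from its trace~\cite{GKP26}; see~\cite{Zhan26} for a survey.

\textbf{Multiple observations.}
R\'acz and Richey~\cite{RR21} found that the guarantee of adaptive diffusion does not survive repetition. With two independent snapshots at time $t$, the best adaptive diffusion on $\T_d$ has detection probability of order $1/t$. With three, the median of the virtual sources is the true source with constant probability. They asked whether other protocols do better, what happens on other graphs, and whether a protocol can profit from correlating its messages. On the last question they conjectured, informally, that detection persists as long as the snapshots are reasonably independent.

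\textbf{Our results.}
The median attack relies on symmetry, and it needs only that the snapshots be \emph{pairwise} independent. One might therefore expect three snapshots to suffice on any symmetric graph where some bounded number does, and full independence never to matter. We show that both expectations are false. For every $k \geq 3$ there is a Cayley graph on which $k$ independent snapshots defeat every protocol that respects the symmetries, while a growing number of $(k-1)$-wise independent snapshots can be withstood.

We also show that obfuscation against two snapshots is possible on all infinite vertex-transitive graphs, and we find the exact threshold for a classical family of groups that includes free groups and lattices. On the tree itself we prove a sharp quantitative form of the conjecture of R\'acz and Richey. We describe the model in Section~\ref{sec:model} and state the results in Sections~\ref{sec:res_main}--\ref{sec:res_tree}.

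\subsection{Information diffusion and isotropic protocols}\label{sec:model}

Throughout, $G=(V,E)$ is an infinite, connected, locally finite, vertex-transitive graph, with distance $\delta$ and closed balls $B_r(v)$. As in~\cite{RR21}, a \emph{diffusion} from the source $v^*$ is a random sequence $\{v^*\} = V_0 \subseteq V_1 \subseteq \cdots$ in which every vertex of $V_{t+1}$ is within distance one of $V_t$. The set $V_t$ is the \emph{snapshot} at time $t$.

A \emph{protocol} specifies, for each $v \in V$, the law $\p_v$ of a diffusion from $v$. It is \emph{isotropic} if every $\phi \in \Aut(G)$ carries $\p_v$ to $\p_{\phi(v)}$. This models nodes that have no identifiers and no common sense of direction, and it covers the SI model and all adaptive diffusions. We place no other restriction on protocols. Some symmetry assumption is needed: if the virtual source on $\T_d$ could always head toward one fixed end, then repeating the diffusion would reveal nothing new.

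A \emph{scheme} specifies the joint law $\p_v$ of several diffusions $(V^1_t),(V^2_t),\ldots$ from a common source $v$, one for each message. Isotropy is defined in the same way. Independence and mutual information always refer to the law $\p = \p_{v^*}$ with the source fixed.

The adversary knows the graph, the scheme and the times $t_1,\ldots,t_m$, and observes $x = (V^1_{t_1},\ldots,V^m_{t_m})$. As in~\cite{Fanti15,RR21}, we measure detection by the maximum likelihood estimator (MLE) $\vml$, a uniformly random maximizer of $v \mapsto \p_v(x)$. A randomized estimator is \emph{equivariant} if its law commutes with automorphisms. For an isotropic scheme the MLE is equivariant, so its success probability does not depend on $v^*$. On a Cayley graph it is the best equivariant estimator (Lemma~\ref{lem:mle}).

\subsection{Results: a sharp threshold at any number of observations}\label{sec:res_main}

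The following is our main result.

\begin{theorem}[A sharp threshold at $k$ observations]\label{thm:main}
Let $k \geq 3$, and let $d \geq 9$ be such that $d-1$ is a power of two. There is a nonamenable Cayley graph $\G = \G(k,d)$ of degree $4d$ with the following properties.
\begin{enumerate}[(a)]
\item Suppose that the adversary observes $k$ independent diffusions on $\G$, each following an arbitrary isotropic protocol, at arbitrary times. Then
\[
\p\left(\vml = v^*\right) \geq 1 - \frac{7}{d}.
\]
This bound is also achieved by an estimator that knows neither the protocols nor the times.

\item There are constants $\gamma = \gamma(k) > 0$ and $t_0 = t_0(k,d)$, and an isotropic scheme of infinitely many identically distributed diffusions on $\G$, any $k-1$ of which are independent, such that the following holds. If $t \geq t_0$ and the adversary observes the first $m \leq t^{\gamma}$ diffusions at times $t_1,\ldots,t_m \geq t$, then
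\[
\p\left(\vml = v^*\right) \leq \exp\left(-t^{\gamma}\right).
\]
Moreover, at every time $t$ each of these diffusions has reached all vertices within distance $t - 3\sqrt{t}$ of the source.
\end{enumerate}
\end{theorem}

Taking $m = k-1$ in part (b) shows that $k-1$ independent snapshots can be withstood. Thus one extra message raises the detection probability from stretched exponentially small to at least $1-7/d$. The degree of independence in part (b) is the largest possible, by part (a). For $k=3$ we get a graph on which three independent snapshots defeat every isotropic protocol, although any fixed number of pairwise independent snapshots can be withstood.

Some bound on $m$ in terms of $t$ is unavoidable. At a fixed time, the empirical distribution of pairwise independent snapshots converges to their common law, and the adversary can draw $k$ samples from it. Finally, the last assertion says that the local spreading radius introduced in~\cite{RR21} is $t - O(\sqrt t)$, which matches flooding to first order.

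\subsection{Results: the snapshot number of a graph}\label{sec:res_kappa}

Define the \emph{snapshot number} $\kappa(G)$ to be the least $k$ such that, given $k$ independent snapshots from a common isotropic protocol at a common time, $\p(\vml = v^*)$ is bounded away from zero uniformly in the protocol and the time. If there is no such $k$, let $\kappa(G) = \infty$. Theorem~\ref{thm:main} gives $\kappa(\G(k,d)) = k$.

For a nonempty finite simple graph $\Delta$, the \emph{right-angled Artin group} of $\Delta$ has one generator for each vertex, and its only relations say that adjacent generators commute. Let $X_\Delta$ be its standard Cayley graph. This is a regular tree if $\Delta$ has no edges and a lattice if $\Delta$ is complete. Let $\eta(\Delta)$ be the least $k$ such that every clique $C$ of $\Delta$ has images $\alpha_1(C),\ldots,\alpha_k(C)$, with $\alpha_i \in \Aut(\Delta)$, whose intersection is empty. If there is no such $k$, let $\eta(\Delta) = \infty$.

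\begin{theorem}[Snapshot numbers]\label{thm:kappa}
\leavevmode
\begin{enumerate}[(a)]
\item On every infinite, connected, locally finite vertex-transitive graph $G$ there is an isotropic protocol for which, given two independent snapshots, the success probability of every equivariant estimator tends to zero as $\min\{t_1,t_2\} \to \infty$. In particular, $\kappa(G) \geq 3$.
\item For every $\Delta$ we have $\kappa(X_\Delta) = \max\{3,\eta(\Delta)\}$.
\end{enumerate}
\end{theorem}

Part (b) gives $\kappa(\Z^n) = \infty$. Together with Theorem~\ref{thm:main}, this shows that \emph{the snapshot numbers of such graphs are exactly $3,4,5,\ldots$ and $\infty$}, and that all finite values occur in degree $36$. Part (b) also provides finitely presented examples of each value (see Section~\ref{sec:raag}). For those examples the degree grows with $k$, and our lower bound on the detection probability is very small.

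\subsection{Results: correlation vs.\ source obfuscation on the tree}\label{sec:res_tree}

On $\T_d$, in contrast with Theorem~\ref{thm:main}, the dependence between pairs of snapshots controls the amount of obfuscation. We measure mutual information in nats.

\begin{theorem}[Correlated observations on the tree]\label{thm:tree}
Let $d \geq 3$ and $0 \leq I < \infty$.
\begin{enumerate}[(a)]
\item Suppose that the adversary observes three snapshots from an isotropic scheme on $\T_d$, and that each pair of them has mutual information at most $I$. Then $\p(\vml = v^*) \geq c_d\, e^{-I}$, where $c_d>0$ depends only on $d$.
\item There is an isotropic scheme of infinitely many adaptive diffusions, each pair having mutual information at most $I$, such that $\p(\vml = v^*) \leq d\, e^{-I}$ for any number of snapshots taken at large enough times.
\end{enumerate}
\end{theorem}

This confirms the conjecture of R\'acz and Richey on the tree, for all isotropic protocols, when a reasonable amount of independence is taken to mean bounded pairwise mutual information.

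\subsection{Organization}

We give the proofs in order of increasing difficulty. Section~\ref{sec:tree} records the optimality of the MLE and proves Theorem~\ref{thm:tree}. Section~\ref{sec:kappa} proves Theorem~\ref{thm:kappa} and shows, in a simple setting, how commuting moves hide the source. Section~\ref{sec:main} builds on this to prove Theorem~\ref{thm:main}. Section~\ref{sec:discussion} discusses limitations and open questions.

\section{Correlated observations on the regular tree}\label{sec:tree}

\subsection{Maximum likelihood and equivariant estimators}

To bound the success probability of the MLE from below, we will exhibit an explicit estimator and apply the following version of Pitman's classical principle~\cite{Pitman39}. Recall that $G$ is a Cayley graph exactly when some group of automorphisms acts simply transitively on $V$.

\begin{lemma}\label{lem:mle}
Suppose that $\Gamma \leq \Aut(G)$ acts simply transitively on $V$ and that the scheme is isotropic. If a randomized estimator $\wh v$ is equivariant under $\Gamma$, then $\p(\wh v = v^*) \leq \p(\vml = v^*)$.
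\end{lemma}

\begin{proof}
Identify $V$ with $\Gamma$ and let $v^* = 1$. Let $f(u \mid x)$ and $M(u \mid x)$ be the probabilities that $\wh v$ and $\vml$ output $u$ on the observation $x$. If $M(u \mid x) > 0$ then $\p_1(x) \leq \p_u(x)$. Using this, and then substituting $x = uy$, we get
\[
\sum_x \p_1(x) f(1 \mid x) \leq \sum_{x,u} \p_u(x) f(1 \mid x) M(u \mid x) = \sum_{y,u} \p_1(y) f(u^{-1} \mid y) M(1 \mid y).
\]
The left side is $\p(\wh v = v^*)$. Summing over $u$ shows that the right side is $\p(\vml = v^*)$.
\end{proof}

\subsection{The price of correlation}

Three snapshots determine a tripod. To be hidden among many vertices, the source should be far from this tripod. This forces the snapshots to leave the source along a common path, and each edge of that path costs about $\log(d-1)$ in mutual information.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We begin with part (a). Write $q = d-1$ and $p = \p(\vml = v^*)>0$. From a uniformly random vertex of the $i$th snapshot run an independent simple random walk, and let $\xi_i$ be the end of $\T_d$ to which it converges. By isotropy, the ray from $v^*$ to $\xi_i$ is uniformly distributed. By data processing, $\xi_i$ and $\xi_j$ have mutual information at most $I$.

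Let $\ell_{ij}$ be the number of edges shared by rays $i$ and $j$. Under the product of the marginal laws, $\ell_{ij} \geq \ell$ has probability at most $q^{-\ell}$. The joint law is absolutely continuous with respect to this product, so the three ends are almost surely distinct. Two of the numbers $\ell_{12},\ell_{13},\ell_{23}$ have a common value $A$, and the third equals $A + D$ with $D \geq 0$.

The source is at distance $A$ from the tripod spanned by the three ends, and the closest point of the tripod is at distance $D$ from its center. For given values $a,b$ of these two distances there are at most $3q^a$ such vertices. Guessing one of them uniformly (or a random infected vertex, if there is none) is equivariant. Hence Lemma~\ref{lem:mle} gives, with $n := \lfloor \log_q(1/p) \rfloor$,
\begin{equation}\label{eq:AD}
\p(A = a,\, D = b) \leq 3 q^{a} p \leq 3q^{a-n}.
\end{equation}

Let $f(\ell) = \ell - |\ell - n|/2$. Under the product law, the expectation of $q^{f(\ell_{ij})}$ is at most $\sum_\ell q^{-|\ell-n|/2} < 6$. The Gibbs variational inequality $\E_P[g] \leq D_{\mathrm{KL}}(P \,\|\, Q) + \log \E_Q [e^g]$ therefore yields
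\[
\E\left[f(\ell_{ij})\right] \log q \leq I + \log 6 .
\]
Put $Z = (n-A)_+$. Then $f(A) \geq n - 3Z/2$ and $f(A+D) \geq f(A) + D/2$. Averaging over the three pairs, we obtain
\[
n \log q \leq I + \log 6 + \E\left[ \tfrac{3}{2} Z - \tfrac{1}{6}D \right] \log q .
\]
The quantity inside the expectation is positive only if $D < 9Z$. By~\eqref{eq:AD}, the expectation is thus at most $\sum_{u \geq 1} 9u \cdot \frac{3u}{2} \cdot 3q^{-u}$, which is a constant. So $q^n \leq C_d\, e^I$, and part (a) follows because $p > q^{-n-1}$.

For part (b) we may assume that $e^I \geq d$, since otherwise independent diffusions satisfy the bound trivially. Take the largest $n$ with $N := dq^{n-1} \leq e^I$, so that $N > e^I/d$. Let all messages share one virtual source, which moves at every opportunity until it is at distance $n$ from $v^*$ and then stays there. Each diffusion has entropy $\log N \leq I$. From time $2n$ on, all snapshots are balls with the same center, and the $N$ vertices at distance $n$ from that center have equal likelihood.
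\end{proof}

\section{Snapshot numbers}\label{sec:kappa}

In this section we prove Theorem~\ref{thm:kappa}. All the protocols that we use from now on follow the virtual source idea of~\cite{Fanti15}, with a slowly moving center. Let $v^* = U_0, U_1, \ldots$ be a random sequence of vertices in which consecutive terms are equal or adjacent. For $\ell \geq 0$ define
\begin{equation}\label{eq:ball}
V_t :=
\begin{cases}
B_{t-\ell}(U_\ell) & \text{if } 2\ell^2 \leq t \leq 2(\ell+1)^2 - 2,\\
B_{t-\ell-1}(U_\ell) \cup B_{t-\ell-1}(U_{\ell+1}) & \text{if } t = 2(\ell+1)^2 - 1.
\end{cases}
\end{equation}
This is a diffusion, and it is isotropic if the law of $(U_\ell)$ is. Snapshots at times $t \geq 2\ell^2$ depend only on $U_\ell,U_{\ell+1},\ldots$. Since $\delta(v^*,U_\ell) \leq \ell$, for $t \geq 1$ the set $V_t$ contains every vertex within distance $t - 1 - \sqrt{2t} \geq t - 3\sqrt t$ of the source.

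\subsection{Two independent observations}

Two independent walks from the source form a single path, and stationarity makes the position of the source along this path hard to find. This is the mechanism behind the uniform protocol of~\cite{RR21} and behind the double ergodicity of Poisson boundaries~\cite{Kaimanovich03}. We choose the walk so that stationarity holds even if $G$ is not unimodular.

\begin{proof}[Proof of Theorem~\ref{thm:kappa}(a)]
Let $K_x$ be the stabilizer of $x$ in $\Aut(G)$, and let $N$ be its number of orbits on the neighbors of $x$. For $y \sim x$ put $p(x,y) = 1/(N |K_x y|)$. Let $(Z_n)_{n \geq 0}$ and $(Z_{-n})_{n \geq 0}$ be independent walks from $v^*$ with kernel $p$. The kernel is irreducible. It has no stationary distribution, since one would be unique and hence uniform on $V$. Therefore $\p(Z_n = Z_0) \to 0$.

Fix a path $\omega = (x_0,\ldots,x_n)$, with repetitions allowed, and $0 \leq a \leq n$. The probability that $(Z_{-a},\ldots,Z_{n-a})$ lies in the $\Aut(G)$-orbit of $\omega$ is
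\[
|K_{x_a} \omega| \prod_{i < a} p(x_{i+1},x_i) \prod_{a \leq i < n} p(x_i,x_{i+1}).
\]
This does not depend on $a$, because $|K_{x_a}\omega|\, p(x_a,x_{a+1})$ and $|K_{x_{a+1}}\omega|\, p(x_{a+1},x_a)$ both equal $|(K_{x_a} \cap K_{x_{a+1}})\omega|/N$.

Use~\eqref{eq:ball}, where $(U_\ell)$ is the version of the walk that stays put with probability $1/2$. If $t_1,t_2 \geq 2\ell^2$, the snapshots can be simulated equivariantly from $U^1_\ell$ and $U^2_\ell$. So it suffices to consider equivariant estimators $\wh v(U^1_\ell,U^2_\ell)$. Let $A$ and $S-A$ be independent $\Bin(\ell,1/2)$ variables, independent of $Z$. By the previous paragraph, the success probability is
\[
\p\left(\wh v(Z_{-A},Z_{S-A}) = Z_0\right) = \p\left(\wh v(Z_0,Z_S) = Z_A\right) \leq \E\Big[\max_x \p(Z_A = x \mid Z,S)\Big] \leq \p\left(Z_A = Z_{A'}\right)^{1/2},
\]
where $A'$ is a conditionally independent copy of $A$ given $S$. Given $S$, the variable $A$ is hypergeometric, and its largest atom is $O(\ell^{-1/2})$ when $\ell/2 \leq S \leq 3\ell/2$. Hence $|A - A'| \to \infty$ in probability as $\ell \to \infty$, and the right side tends to zero.
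\end{proof}

\subsection{Graph products}\label{sec:products}

Let $\Lambda$ be a set of labels, some pairs of distinct labels being \emph{linked}. The \emph{graph product}~\cite{Green90} of copies of $\Z$ has generators $\tau_\lambda$, $\lambda \in \Lambda$, with the relations that linked generators commute. For copies of $\Z_3$ we add the relations $\tau_\lambda^3 = 1$. Call the group $W$ in either case.

For $\Lambda' \subseteq \Lambda$, sending all other generators to $1$ defines a retraction of $W$ onto the subgroup generated by $\Lambda'$. It follows that this subgroup is the graph product over $\Lambda'$. In particular, generators with distinct unlinked labels do not commute.

Let $\mathcal S = \{\tau_\lambda^{\pm1} : \lambda \in \Lambda\}$, and call two elements of $\mathcal S$ linked if their labels are. We will use the next lemma to verify isotropy.

\begin{lemma}\label{lem:squares}
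Let $\varphi$ be an automorphism of the Cayley graph of $(W,\mathcal S)$. For $h \in W$ define the permutation $\theta_h$ of $\mathcal S$ by $\varphi(hs) = \varphi(h)\theta_h(s)$. Then $s,s'$ are linked if and only if $\theta_h(s),\theta_h(s')$ are, and in that case $\theta_{hs}(s') = \theta_h(s')$.
\end{lemma}

\begin{proof}
Suppose that $s \neq s'$ and $su = s'u'$ with $u,u' \in \mathcal S$. Passing to the abelianization shows that either $su = 1$, or $s,s'$ have different labels and $(u,u') = (s',s)$. So $hs$ and $hs'$ have a common neighbor other than $h$ exactly when $s,s'$ are linked, and this neighbor is then $hss'$. Applying $\varphi$ gives the first claim, and also $\varphi(hss') = \varphi(h)\theta_h(s)\theta_h(s')$, which is the second.
\end{proof}

\subsection{Right-angled Artin groups}\label{sec:raag}

A clique of $\Delta$ spans a lattice through the source. If each message wanders in such a lattice, and the lattices have a common axis, then the source is hidden along that axis. We show that this is the only obstruction once there are three snapshots.

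\begin{proof}[Proof of Theorem~\ref{thm:kappa}(b)]
Let $v^*=1$ and $n = |\Delta|$. We first suppose that $k = \max\{3,\eta(\Delta)\}$ is finite and show that $\kappa \leq k$. We use the following standard facts~\cite{BC08,Charney07}. The graph $X_\Delta$ is a median graph. It is thus bipartite, and for each edge $xx'$ the set $H(x,x')$ of vertices closer to $x'$ than to $x$ is gated: for every vertex $u$, some vertex of $H(x,x')$ lies on a geodesic from $u$ to each vertex of $H(x,x')$. Also, the set $D(g) \subseteq \mathcal S$ of first letters of geodesic words for $g$ is a clique of $\Delta$ with one sign attached to each vertex.

Let $X_i$ be a uniformly random vertex of snapshot $i$. Some clique $C$ underlies $D(X_1)$ with probability at least $2^{-n}$. The law of $X_i$ is invariant under $\Aut(\Delta)$ and under inverting any generator. So $D(X_i)$ equals any given signed image of $C$ with probability at least $4^{-n}$.

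Give each sample weight $w_i=1$, except that $w_1=2$ if $k$ is even. The total weight is an odd number $2w+1$. Choose images $C_1,\ldots,C_k$ of $C$ with empty intersection. For each $a \in \Delta$, the indices $i$ with $a \in C_i$ have total weight at most $2w$. Since $k \geq 3$, they can be split into two sets of weight at most $w$ each; give $a$ opposite signs in the two sets. We conclude that, with probability at least $4^{-nk}$, every $s \in \mathcal S$ belongs to sets $D(X_i)$ of total weight at most $w$.

Suppose that this happens, and let $xx'$ be an edge with $x'$ farther from $1$ than $x$. The samples in $H(x,x')$ are reached by geodesics through a common vertex other than $1$, so they share a first letter and have weight at most $w$. Thus $u \mapsto \sum_i w_i \delta(u,X_i)$ strictly increases along every geodesic from $1$, and its unique minimizer is the source. Lemma~\ref{lem:mle} gives $\kappa \leq k$.

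In view of part (a), it remains to withstand $m$ snapshots when $2 \leq m < \eta(\Delta)$. There is a clique $C$ any $m$ of whose images intersect. Call two vertices of $\Delta$ \emph{twins} if they have the same neighbors, and call a vertex \emph{solitary} if it has no twin other than itself. Permuting twins is an automorphism, and a clique contains at most one vertex of each twin class. So any $m$ images of $C$ can be adjusted, without moving solitary vertices, until the first two share only solitary vertices. We may therefore replace $C$ by its solitary part.

Let $(U_\ell)$ choose a uniformly random image of $C$ and then perform a lazy simple random walk with the generators in that image. We check that this is isotropic. By Lemma~\ref{lem:squares}, $\theta_h$ permutes the twin classes of the linking relation on $\mathcal S$, preserving their sizes and the links between them. The classes of size two are the pairs $\{\tau_a^{\pm1}\}$ with $a$ solitary. On these pairs, $\theta_h$ thus commutes with inversion and agrees, up to signs, with an automorphism of $\Delta$. If $s$ is a signed generator from a solitary clique, then $\theta_{hs}$ and $\theta_h$ agree on all signed generators of that clique, by Lemma~\ref{lem:squares} and the identity $\theta_{hs}(s^{-1}) = \theta_h(s)^{-1}$. So an automorphism relabels all steps of the walk in the same way, and this preserves its law.

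Condition on the $m$ chosen cliques and let $a$ be a common vertex. For each fixed $j$, left multiplication by $\tau_a^j$ changes the law of $(U^i_\ell)_{i \leq m}$ by $o(1)$ in total variation as $\ell \to \infty$. At time $2\ell^2$ the MLE therefore outputs each of $1,\tau_a,\ldots,\tau_a^{N-1}$ with the same probability, up to $o(1)$. Its success probability is at most $1/N + o(1)$ for every $N$.
\end{proof}

For an example, let $r \geq 2$ and $M > r^{2r+2}$. Let $\Delta$ consist of the $r$-subsets of $\{1,\ldots,M\}$, two of them being adjacent if they intersect. By the Erd\H{o}s--Ko--Rado theorem and its equality case~\cite{EKR61,HM67}, the largest cliques are the families of all sets containing a given point. Automorphisms permute these cliques, and any $r$ of them intersect. On the other hand, every clique has density at most $r^2/M$. So $r+1$ independent images under random permutations have on average at most $\binom{M}{r}(r^2/M)^{r+1} < 1$ common vertices. Hence $\kappa(X_\Delta) = r+1$.

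\section{A sharp threshold at $k$ observations}\label{sec:main}

We now prove Theorem~\ref{thm:main}. As in Section~\ref{sec:raag}, each message randomizes a set of commuting generators, and the generators shared by all messages hide the source. We want $k-1$ independent messages to share many generators, while $k$ independent messages are unlikely to share any, whatever the protocol. This calls for larger and larger patterns of commuting generators.

To fit these patterns into a graph of bounded degree, we treat the generators as lamps that can only be switched by walking to them. The resulting group is a graph-wreath product~\cite{KM16}. The difficulty is that every vertex needs its own copy of the patterns, and overlapping copies could create new ways to hide. We place the lamps so that any two copies have at most one lamp in common.

\subsection{The graph}\label{sec:graph}

Let $q = d-1$. Choose a power $z_1$ of $q$ with $z_1 \geq 2d^2k^2$, and put $z_{j+1} = z_j^3$. For $j \geq 1$, suppressing $j$ on the left, define
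\begin{equation}\label{eq:params}
N_1 = d\, z_j^{2k-3}, \qquad N_2 = z_j^2, \qquad N_3 = z_j^{(2k-2)(k-2)}, \qquad N_4 = z_j^{2k-2}.
\end{equation}
Define $n_j$ by $dq^{n_j-1} = N_1N_2N_3N_4$. Then $n_{j+1} = 3n_j - 2 \geq 2n_j$.

\textbf{The patterns.}
Let $\vec E$ be the set of directed edges of $\T_d$, and write $x^-$ for the tail of $x \in \vec E$. For a vertex $c$ of $\T_d$, \emph{stage $j$ at $c$} is the set of last edges of the geodesics of length $n_j$ that start at $c$. Grouping these geodesics by their initial segments of three suitable lengths, we divide the stage into $N_1$ \emph{blocks}, each block into $N_2$ \emph{cells}, and each cell into $N_3$ \emph{bundles} of $N_4$ edges. Two distinct edges from the stages at $c$ \emph{conflict} if they lie in different cells of the same block, or in the same bundle.

\textbf{The base tree.}
Let $F$ be the free product of groups of order two with generators $\sigma_x$, $x \in \vec E$. The graph $\B$ has vertices $(w,c) \in F \times \T_d$. We join $(w,c)$ to $(w,c')$ when $c' \sim c$, and to $(w\sigma_x,c)$ when $x^- = c$. Contracting each copy $\{w\} \times \T_d$ leaves the Cayley graph of $F$, which is a tree. So $\B$ is a $2d$-regular tree.

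\textbf{The lamps.}
The set of lamps is $\Lambda = F \times \vec E$. The lamp $(w,y)$ is \emph{located} at $(w,y^-) \in \B$, so each vertex of $\B$ holds $d$ lamps. For $b = (w,c) \in \B$ and an edge $x$ in a stage at $c$, put
\[
\lambda_b(x) := (w\sigma_x,\, y), \quad \text{where $y$ is the first edge of the geodesic from $c$ to $x$}.
\]
These lamps form the \emph{panel} $\Lambda_b$. The map $\lambda_b$ is injective, so the panel inherits stages, blocks, cells and bundles. Two distinct lamps are \emph{linked} if they equal $\lambda_b(x)$ and $\lambda_b(x')$ for some $b$ and some edges $x,x'$ that do not conflict. Let $W$ be the corresponding graph product of copies of $\Z_3$.

\textbf{The graph $\G$.}
The vertices of $\G$ are the pairs $(g,b) \in W \times \B$. A \emph{base edge} joins $(g,b)$ to $(g,b')$ when $b' \sim b$. A \emph{lamp edge} joins $(g,b)$ to $(g\tau_\lambda^{\pm1},b)$ when $\lambda$ is located at $b$. The graph is connected and $4d$-regular. It is nonamenable, since its base edges form a spanning forest of $2d$-regular trees.

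The group $W$ acts on $\G$ by left multiplication. The group $F \rtimes \Aut(\T_d)$ acts on $\B$ and on $\Lambda$, preserving locations and links. It therefore acts on $W$ by automorphisms, and on $\G$ through both coordinates. If $\Gamma_0 \leq \Aut(\T_d)$ is simply transitive on $\T_d$, then $\Gamma := W \rtimes (F \rtimes \Gamma_0)$ is simply transitive on $\G$. So $\G$ is a Cayley graph.

Fix $o \in \T_d$, and let $b_0 = (1,o)$ and $v_0 = (1,b_0)$. Let $K$ be the stabilizer of $o$ in $\Aut(\T_d)$. It fixes $b_0$ and $v_0$.

\begin{lemma}\label{lem:panels}
\leavevmode
\begin{enumerate}[(i)]
\item Two distinct lamps lie in at most one common panel.
\item Call two linked lamps \emph{$j$-opposite around $b$} if their locations are at distance $4n_j-2$ in $\B$ and have midpoint $b$. A lamp belongs to such a pair if and only if it lies in stage $j$ of $\Lambda_b$.
\item Each lamp can be given a \emph{direction}, which is a neighbor of $o$, so that directions are $K$-equivariant and are constant on every panel other than $\Lambda_{b_0}$.
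\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider two lamps of $\Lambda_{(w,c)}$. Their second coordinates determine $c$. Their first coordinates are distinct neighbors of $w$ in the Cayley tree of $F$, so they determine $w$.

(ii) Let $x$ be in stage $i$ at $c$. The geodesic from $(w,c)$ to the location of $\lambda_{(w,c)}(x)$ runs to $(w,x^-)$, crosses to $(w\sigma_x,x^-)$, and runs back to $(w\sigma_x,c)$. Its length is $2n_i-1$. If $x' \neq x$ is in stage $i' \leq i$, the two geodesics share $h \leq n_{i'}-1$ edges. The two locations are then at distance
\[
2n_i + 2n_{i'} - 2 - 2h \in [2n_i,\, 4n_i - 2].
\]
These intervals are disjoint for different $i$. So the distance is $4n_j-2$ exactly when $i=i'=j$ and $h=0$, and then the midpoint is $(w,c)$. Conversely, every edge of stage $j$ has a partner with $h=0$. The partner lies in another block, so the two lamps are linked.

(iii) Every edge of $\T_d$ lies in one of the $d$ branches at $o$, which we call its direction. If $y^- = o$ and the reduced word $w$ begins with $\sigma_x$, give the lamp $(w,y)$ the direction of $x$. In all other cases give it the direction of $y$. This rule is $K$-equivariant.

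Now let $(w,c) \neq b_0$. If $c \neq o$, every lamp of its panel has the direction of the branch containing $c$. If $c = o$, then $w \neq 1$. A lamp $(w\sigma_x,y)$ with $w\sigma_x \neq 1$ has the direction of the first letter of $w$. If $w\sigma_x = 1$, it has the direction of $y$, which is that of $x$, and $\sigma_x = w$.
\end{proof}

Let $P \leq W$ be generated by the panel $\Lambda_{b_0}$, and let $\pi : W \to P$ be the retraction, which commutes with $K$. By Lemma~\ref{lem:panels}(i), two lamps of this panel are linked exactly when they do not conflict. Hence $P$ has the following structure:
\begin{itemize}
\item $P$ is the direct sum of one \emph{block group} for each block of each stage;
\item a block group is the free product of $N_2$ \emph{cell groups};
\item a cell group is the direct product of $N_3$ \emph{bundle groups};
\item a bundle group is the free product of $N_4$ copies of $\Z_3$.
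\end{itemize}

For each neighbor $a$ of $o$, let $W_a$ be generated by $P$ and the lamps of direction $a$. By Lemma~\ref{lem:panels}(iii), linked lamps outside $\Lambda_{b_0}$ have the same direction. Comparing presentations, $W$ is the free product of the $d$ groups $W_a$ amalgamated over $P$. Its Bass--Serre graph $\mathcal T$ has the cosets $gP$ and $gW_a$ as vertices, with $gP$ joined to each $gW_a$, and is a tree~\cite[Section I.4]{Serre80}. The group $K$ acts on $\mathcal T$, fixes the vertex $P$, and permutes its $d$ neighbors transitively.

\subsection{Source detection}\label{sec:detect}

The estimator has three steps. A median in $\B$ finds the base position of the source. A median in $\mathcal T$ finds its coset of $P$. These two steps are the attack of~\cite{RR21}, and they use only three snapshots. The last step finds the source within the coset, one block at a time, and it needs all $k$.

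We start with the last step. An element $u \neq 1$ of a block group has a unique reduced expression as a product of \emph{syllables} from the cell groups. Let $h(u)$ be its first syllable, and say that $u$ \emph{enters} the cell of $h(u)$. The identity enters no cell. Write $|\cdot|$ for word length in a cell group. Call a tuple $(u_1,\ldots,u_k)$ in a block group \emph{centered} if:
\begin{enumerate}
\item[(C1)] no cell is entered by all of $u_1,\ldots,u_k$;
\item[(C2)] whenever $i \neq i'$ and $u_i,u_{i'}$ enter the same cell,
\[
\left|h(u_i)^{-1}h(u_{i'})\right| > \max\left\{|h(u_i)|,\, |h(u_{i'})|\right\}.
\]
\end{enumerate}
In particular, (C2) forbids two entries from having the same first syllable.

\begin{lemma}\label{lem:unique}
If $(u_1,\ldots,u_k)$ and $(u^{-1}u_1,\ldots,u^{-1}u_k)$ are both centered, then $u=1$.
\end{lemma}

\begin{proof}
Suppose that $u$ has the reduced expression $h_1 \cdots h_n$ with $n \geq 1$. If $u_i$ does not enter the cell of $h_1$, then $h(u^{-1}u_i) = h_n^{-1}$. There is at least one such $i$, by (C1) for the first tuple, and at most one, by (C2) for the second. Say it is $i = k$.

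The other entries have distinct first syllables $r_1,\ldots,r_{k-1}$ in the cell of $h_1$. Since $k \geq 3$, we may assume that $r_1 \neq h_1$. If $n \geq 2$, then $h(u^{-1}u_1) = h_n^{-1} = h(u^{-1}u_k)$, contrary to (C2). So $u = h_1$. If $u$ differed from every $r_i$, then all entries of the second tuple would enter its cell, contrary to (C1). So we may assume that $u = r_2$.

Condition (C2) for $u_1,u_2$ says that $|r_2^{-1}r_1| > |r_1|$. The elements $u^{-1}u_k$ and $u^{-1}u_1$ have first syllables $r_2^{-1}$ and $r_2^{-1}r_1$, and (C2) for them says that $|r_1| > |r_2^{-1}r_1|$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:likely}
Let $g_1,\ldots,g_k$ be independent random elements of $W$ with $K$-invariant laws. Fix a block, and let $u_i$ be the coordinate of $\pi(g_i)$ in that block. Then $(u_1,\ldots,u_k)$ is centered with probability at least $1 - k^2/N_4$.
\end{lemma}

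\begin{proof}
The stabilizer of the block in $K$ is transitive on its cells. So $u_i$ enters a given cell with probability at most $1/N_2$, and (C1) fails with probability at most $N_2^{1-k} = 1/N_4$.

Fix $i \neq i'$, and suppose that $r = h(u_i)$ and $r' = h(u_{i'})$ lie in the same cell. Let $r_\beta$ and $r'_\beta$ be their coordinates in the bundle $\beta$. We have $|r_\beta^{-1}r'_\beta| = |r_\beta| + |r'_\beta|$ unless both reduced words begin with the same lamp. Using the triangle inequality in the remaining case,
\[
|r^{-1}r'| \geq |r| + |r'| - 2Z, \qquad
Z := \sum_\beta \min\{|r_\beta|,|r'_\beta|\}\, \mathbf 1_{\{r_\beta,\, r'_\beta \text{ begin with the same lamp}\}}.
\]
So (C2) can fail for this pair only if $Z \geq \min\{|r|,|r'|\}/2 > 0$.

Condition on $u_{i'}$, on the cell that $u_i$ enters, and on all the lengths $|r_\beta|$. For each bundle, $K$ has a subgroup that is transitive on the bundle and fixes the rest of the stage. This subgroup preserves the conditional law of $u_i$. So, if $r_\beta \neq 1$, its first lamp is uniform in the bundle. The conditional mean of $Z$ is therefore at most $\min\{|r|,|r'|\}/N_4$. By Markov's inequality, the pair violates (C2) with probability at most $2/N_4$. The total failure probability is at most $(1 + k(k-1))/N_4 \leq k^2/N_4$.
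\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Draw $X_i = (g_i,b_i)$ uniformly from snapshot $i$, independently for each $i$. Call the tuple $X = (X_1,\ldots,X_k)$ \emph{good} if:
\begin{enumerate}[(1)]
\item the median of $b_1,b_2,b_3$ in $\B$ is $b_0$;
\item the median of $g_1P,g_2P,g_3P$ in $\mathcal T$ is $P$;
\item in every block, the coordinates of $\pi(g_1),\ldots,\pi(g_k)$ form a centered tuple.
\end{enumerate}

We claim that at most one translate of a tuple under $\Gamma$ is good. Suppose that $X$ and $\phi^{-1}X$ are both good, where $\phi \in \Gamma$. By (1), $\phi$ fixes $b_0$ in its action on $\B$, so $\phi \in W$. By (2), $\phi \in P$. By (3) and Lemma~\ref{lem:unique}, every block coordinate of $\phi$ is trivial, so $\phi = 1$.

Define $\wh v = \phi(v_0)$ if $\phi^{-1}X$ is good for some $\phi \in \Gamma$, and $\wh v = X_1$ otherwise. This estimator is $\Gamma$-equivariant and does not depend on the protocols or the times. To bound its success probability we may take $v^* = v_0$. It is then correct whenever $X$ is good.

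By isotropy, the $X_i$ are independent with $K$-invariant laws. Every $K$-orbit of neighbors of $b_0$ has size $d$, so $b_i$ lies in any given branch at $b_0$ with probability at most $1/d$. Condition (1) can fail only if two of $b_1,b_2,b_3$ lie in the same branch, which has probability at most $3/d$. The same argument in $\mathcal T$ applies to (2). By Lemma~\ref{lem:likely} and~\eqref{eq:params}, condition (3) fails with probability at most
\[
\sum_{j \geq 1} \frac{k^2 N_1}{N_4} = \sum_{j \geq 1} \frac{dk^2}{z_j} \leq \frac{2dk^2}{z_1} \leq \frac1d .
\]
Hence $\p(\wh v = v^*) \geq 1 - 7/d$. Lemma~\ref{lem:mle} gives the same bound for the MLE.
\end{proof}

\subsection{The symmetries of the graph}\label{sec:symmetries}

Our protocol will be described in terms of panels, but it has to respect \emph{all} automorphisms of $\G$, including any that are not visible in the construction. The next lemma shows that they all preserve the structure that we use.

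\begin{lemma}\label{lem:rigid}
Let $\phi \in \Aut(\G)$ map $(g,b)$ to $(g',b')$. There are a bijection $\psi : \Lambda_b \to \Lambda_{b'}$ and signs $\epsilon_\lambda \in \{\pm1\}$ with the following properties. The bijection maps stage $j$ onto stage $j$, and it maps blocks, cells and bundles onto blocks, cells and bundles. For every finite set $C \subseteq \Lambda_b$ of pairwise linked lamps and all $a_\lambda \in \Z_3$,
\begin{equation}\label{eq:rigid}
\phi\Big(g \prod_{\lambda \in C} \tau_\lambda^{a_\lambda},\ b\Big) = \Big(g' \prod_{\lambda \in C} \tau_{\psi(\lambda)}^{\epsilon_\lambda a_\lambda},\ b'\Big).
\end{equation}
\end{lemma}

\begin{proof}
Every lamp edge lies in a triangle. A triangle has an even number of base edges, since $\B$ is a tree, and it cannot have exactly one lamp edge. So no base edge lies in a triangle. It follows that $\phi$ preserves both types of edges and permutes the sheets $\{h\} \times \B$. Write $\phi(h,\cdot) = (\varphi(h),\phi_h(\cdot))$ with $\phi_h \in \Aut(\B)$.

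The sheets of $h$ and $h'$ are joined exactly when $h^{-1}h' = \tau_\lambda^{\pm1}$ for some $\lambda$, and then by a single edge, at the location of $\lambda$. So $\varphi$ is an automorphism of the Cayley graph of $(W,\mathcal S)$. Let $\theta_h$ be as in Lemma~\ref{lem:squares}. The only element of $\mathcal S$ adjacent to $s$ is $s^{-1}$, so $\theta_h$ commutes with inversion and induces a permutation $\psi_h$ of $\Lambda$. This permutation preserves links and non-links, and it moves locations according to $\phi_h$.

By Lemma~\ref{lem:panels}(ii), $\psi := \psi_g$ maps stage $j$ of $\Lambda_b$ onto stage $j$ of $\Lambda_{b'}$. The blocks are the components of the graph of non-links on a stage. The cells are the components of the graph of links on a block, and the bundles are the components of the graph of non-links on a cell. So $\psi$ respects all three. Define the signs by $\theta_g(\tau_\lambda) = \tau_{\psi(\lambda)}^{\epsilon_\lambda}$.

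Let $h \in W$, and let $s \in \mathcal S$ belong to a lamp of $\Lambda_b$. Choose an opposite pair around $b$ from a different stage. Both of its lamps are linked to $s$, so $\psi_{hs}$ and $\psi_h$ agree on them by Lemma~\ref{lem:squares}. Then $\phi_{hs}$ and $\phi_h$ agree on their locations, and hence on the midpoint $b$. By induction, the second coordinates in~\eqref{eq:rigid} agree. Finally, if $s_1,\ldots,s_n$ are pairwise linked, repeated use of Lemma~\ref{lem:squares} gives $\theta_{gs_1\cdots s_{i-1}}(s_i) = \theta_g(s_i)$. So the first coordinates agree as well.
\end{proof}

\subsection{Source obfuscation}\label{sec:obfuscate}

At each stage, a message picks one cell in every block and one lamp in every bundle of that cell, and it sets these lamps to random values. We correlate the picks through random polynomials, as in Joffe's construction of limited independence~\cite{Joffe74} and Shamir's secret sharing~\cite{Shamir79}. The useful feature is that a random polynomial of degree at most $k-2$ is constant exactly as often as $k-1$ independent picks agree.

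\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\Omega$ be a set whose size $N \geq k$ is a power of two, and let $\alpha_1,\ldots,\alpha_N$ enumerate the field $\mathbb F_N$. Choose a uniformly random bijection $\iota : \mathbb F_N \to \Omega$ and an independent uniformly random polynomial $f$ of degree at most $k-2$. Assign $\iota(f(\alpha_i))$ to message $i$ if $i \leq N$, and assign independent uniform elements of $\Omega$ to all later messages. Call this a \emph{draw} from $\Omega$. By interpolation, any $k-1$ messages receive independent uniform elements. The law of the draw is invariant under permutations of $\Omega$. With probability $N^{2-k}$ the polynomial is constant, and then the first $N$ messages all receive the same element.

\emph{The scheme.}
Let the source be $(g,b)$. For every block of $\Lambda_b$ make a draw from its cells, and for every bundle make a draw from its lamps, all independently. Message $i$ \emph{selects} a lamp if it is assigned both the lamp and the cell containing it. Thus it selects $N_1N_3$ lamps in stage $j$, and all the lamps that it selects are pairwise linked.

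Let $\xi^i_j$ be the product of $\tau_\lambda^{a(i,\lambda)}$ over the lamps $\lambda$ selected by message $i$ in stage $j$, where the $a(i,\lambda) \in \Z_3$ are independent and uniform. Define the \emph{targets}
\[
Y^i_j := \left(g\,\xi^i_1 \cdots \xi^i_j,\ b\right), \qquad Y^i_0 := (g,b).
\]
A lamp of stage $j$ is located at distance $2n_j-1$ from $b$, so $\delta(Y^i_{j-1},Y^i_j) \leq L_j := 4n_jN_1N_3$. Put $\ell_j = L_1 + \cdots + L_j$. Between steps $\ell_{j-1}$ and $\ell_j$, the virtual source $U^i$ follows a uniformly random geodesic from $Y^i_{j-1}$ to $Y^i_j$ and then waits. The geodesics are independent given the targets. Diffusion $i$ is defined from $U^i$ by~\eqref{eq:ball}, which also gives the claim about spreading.

The diffusions are identically distributed, and any $k-1$ of them are independent. By Lemma~\ref{lem:rigid}, an automorphism acts on the targets by relabeling blocks, cells, bundles and lamps and by changing signs. This preserves their joint law, so the scheme is isotropic.

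\emph{The shared lamps.}
Take $v^* = v_0$. Suppose that $m \leq z_j$ and that all observation times are at least $2\ell_j^2$. Let $\mathcal F$ be generated by all the draws, and let $C$ be the set of lamps in stage $j$ that are selected by all of the first $m$ messages. These lamps generate a subgroup $H \cong \Z_3^{|C|}$.

Condition on $\mathcal F$ and fix $h \in H$. Since different stages commute, for $j' \geq j$ we have
\[
h\,\xi^i_1 \cdots \xi^i_{j'} = \xi^i_1 \cdots (h\xi^i_j) \cdots \xi^i_{j'} .
\]
The exponents are independent and uniform, so $(h\xi^i_j)_{i \leq m}$ has the same law as $(\xi^i_j)_{i \leq m}$. Left multiplication by $h$ therefore preserves the conditional law of the paths $(U^i_\ell)_{\ell \geq \ell_j}$, $i \leq m$, and hence that of the snapshots. By equivariance, $\p(\vml = hv_0 \mid \mathcal F)$ does not depend on $h \in H$. Consequently
\[
\p\left(\vml = v^*\right) \leq \E\left[3^{-|C|}\right].
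\]

Fix a block of stage $j$, and note that $m \leq N_2 \leq N_4$. With probability $N_2^{2-k}$ the polynomial of the block is constant, and the $m$ messages are assigned the same cell. Given this, some bundle of that cell has a constant polynomial with probability $1 - (1 - N_4^{2-k})^{N_3} > 1/2$, because $N_3 = N_4^{k-2}$. If both events occur, the block contains a lamp of $C$. Different blocks are independent, and $N_1N_2^{2-k} = dz_j$. Hence
\begin{equation}\label{eq:final}
\p\left(\vml = v^*\right) \leq \left(1 - \tfrac13 N_2^{2-k}\right)^{N_1} \leq e^{-dz_j/3} \leq e^{-z_j}.
\end{equation}

\emph{The time scale.}
By~\eqref{eq:params}, and since $d \leq z_j$ and $z_{j+1} = z_j^3$, there is a constant $\gamma = \gamma(k) > 0$ such that $2\ell_{j+1}^2 \leq z_j^{1/\gamma}$ for all $j \geq 1$. Let $t_0 = 2\ell_1^2$. Given $t \geq t_0$, choose $j$ with $2\ell_j^2 \leq t < 2\ell_{j+1}^2$. Then $m \leq t^\gamma \leq z_j$, and~\eqref{eq:final} completes the proof.
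\end{proof}

\section{Discussion}\label{sec:discussion}

The two halves of the picture found by R\'acz and Richey behave differently away from the tree. Obfuscation against two independent snapshots is possible on every infinite vertex-transitive graph. Detection from three snapshots, and its robustness to correlation, depend on the geometry. Both hold on the tree for all isotropic protocols, but neither follows from symmetry and expansion, even on graphs where a bounded number of independent snapshots always suffices.

Reusing routing decisions across messages is a known defense against repeated observation; see, for instance, Dandelion++~\cite{Dandelion18}. Theorem~\ref{thm:tree} shows that on the tree any isotropic defense of this kind must be visible in pairs of messages. Theorem~\ref{thm:main} shows that on other graphs it can be invisible in every $k-1$ messages.

The graphs of Theorem~\ref{thm:main} are built for the purpose and are not models of social networks. Our results therefore leave open the conjecture of~\cite{RR21} that its conclusions extend to realistic networks. Our protocol also lets the source plan a long route for the virtual source, and we have not considered adversaries that see timestamps or message headers.

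The exponent $\gamma$ is small, and the guarantee is weaker than the polynomial obfuscation of~\cite{RR21}, which here would mean a detection probability exponentially small in $t$. Can that be achieved against $k-1$ snapshots on a graph where $k$ snapshots always succeed with probability close to one? Is there a finitely presented group with finite snapshot number on which every fixed number of pairwise independent snapshots can be withstood? Finally, it would be interesting to extend the formula of Theorem~\ref{thm:kappa}(b) to a geometric description of $\kappa(G)$ for all vertex-transitive graphs.

\end{document}
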